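# The Worst-Case Loss of Bregman Iteration in Total Variation Denoising on Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, a suitably stopped Bregman iteration denoises better than any single solution of the Rudin–Osher–Fatemi (ROF) problem. We determine how badly this can fail for anisotropic total variation on a weighted graph with $n$ vertices under white Gaussian noise. We construct a weighted rectangular pixel grid and an image on which, with high probability, every Bregman iterate after the first, for every parameter value, has squared error at least $c\,n^{1/3}(\log n)^{-1/6}$ times the risk of one ROF solution. With weights restricted to $0$ and $1$, we obtain the factor $c\,n^{1/4}(\log n)^{-1/8}$. Both bounds persist when the ROF risk at parameter $\lambda$ is augmented by the risk on pure noise at $\lambda/2$. Against this augmented risk, we prove that a suitably tuned Bregman iterate never loses more than a factor $C\,n^{1/3}(\log n)^{1/6}$, so the exponent $1/3$ is exact. The uniformly weighted full grid and isotropic total variation are not covered by the examples.

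**Key words.** Bregman iteration, total variation, iterative regularization, early stopping, lower bounds

**AMS subject classifications.** 49, 62, 65, 90

## 1. Introduction

Let a graph on $n$ vertices have edge weights $w_{ij}\ge0$, and let $J(u)=\sum_{(i,j)}w_{ij}|u_i-u_j|$ be its total variation. We observe $f=\bar u+\omega$, where $\bar u\in\mathbb R^n$ is a clean image and $\omega\sim\mathcal N(0,I)$. The ROF model [14] estimates $\bar u$ by

$$\text{(ROF)}\qquad U_\lambda(f)=\arg\min_u\ \lambda J(u)+\tfrac12\|u-f\|^2 .\tag{1.1}$$

Nonuniform weights occur in adaptive and nonlocal regularization [7]. Bregman iterative regularization [11] solves (1.1) repeatedly, returning the residual to the data each time:

$$f^1=f,\qquad u^k=U_\mu(f^k),\qquad f^{k+1}=f+(f^k-u^k).\tag{1.2}$$

Yin, Osher, Goldfarb, and Darbon [21] make two statements about (1.2) with noisy data. Their Theorem 2.1, taken from [11], says that the Bregman distance to $\bar u$ decreases while the residual exceeds the noise level. Their section 2.2 adds a stronger, empirical statement: for large $\mu$, the iterate whose residual best matches the noise level is better than every single solution of (1.1). The same observation continues to guide the design of algorithms [19].

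We ask how far the theorem can be strengthened toward the observation. Define

$$R(\lambda)=\mathbb E\|U_\lambda(f)-\bar u\|^2,\qquad R_0(\lambda)=\mathbb E\|U_\lambda(\omega)\|^2,\qquad R_*(\lambda)=R(\lambda)+R_0(\lambda/2).\tag{1.3}$$

One always has $R_0(\lambda)\le R(\lambda)$ (see section 2.2). Thus $R_*$ only asks that $\lambda$ suppress pure noise with a factor of two to spare. Choosing $\lambda$ above the noise level is customary in the risk analysis of (1.1); see, e.g., [9].

Let $\rho_k(n)$ be the supremum, over all weighted graphs with at most $n$ vertices and all images, of

$$\frac{\inf_\mu\mathbb E\|u^k-\bar u\|^2}{\inf_\lambda R_*(\lambda)} .$$

Our main result is that, for all $k\ge2$ and all large $n$,

$$c\,n^{1/3}(\log n)^{-1/6}\ \le\ \rho_k(n)\ \le\ C\,n^{1/3}(\log n)^{1/6}.\tag{1.4}$$

Throughout, $c$ and $C$ denote positive absolute constants. The lower bound holds on one event for all $\mu$ and all $k\ge2$ simultaneously. No stopping rule avoids it, even one that knows $\bar u$. Since $R\le R_*$, it also holds against the plain risk $R$. Against $R$, our upper bound is only $C\sqrt n$.

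The examples are rectangular grids with nonuniform weights, some of them zero. They have two connected components, and their images contain jumps of order $\sqrt n$.

Section 2 reviews earlier work and the dual form of (1.2). Section 3 gives the examples, and section 4 proves the upper bound. Section 5 extends the lower bound to varying parameters and to two-step debiasing, and section 6 lists what remains open.

## 2. Background

### 2.1. Earlier comparisons

For quadratic regularization, iterating is known to cost at most a constant factor. Ali, Kolter, and Tibshirani [1] compare gradient flow with ridge regression, with constant $1.69$. Wu et al. [20] prove for a broad class of random-design problems that gradient descent is within a constant of ridge regression on every instance, and is polynomially better on some.

For nonquadratic regularization, Burger, Resmerita, and He [5] and Sprung and Hohage [15] estimate the Bregman distance under source conditions; see also the survey [3]. For the $\ell_1$-norm, Osher et al. [12] and Chzhen, Hebiri, and Salmon [6] obtain Lasso-type guarantees under conditions on the matrix. Wegel, Kur, and Rebeschini [18] and Paik et al. [13] give risk bounds for early-stopped mirror descent that parallel those for explicit regularization. On the negative side, Lederer [10] points out that least-squares refitting can harm the Lasso.

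We know of no earlier polynomial separation between (1.1) and the later iterates of (1.2) for total variation.

### 2.2. Flows and the dual iteration

Orient the edges. For a flow $\phi$ on the edges, let $\operatorname{div}\phi$ be outflow minus inflow. Call $\phi$ *feasible* if $|\phi_{ij}|\le w_{ij}$ on every edge. Let $\mathcal Y$ be the polytope of divergences of feasible flows, and let $P$ be the Euclidean projection onto $\mathcal Y$.

We use two standard descriptions of the subdifferential. First, $y\in\partial J(u)$ if and only if $y=\operatorname{div}\phi$ for a feasible $\phi$ with $\phi_{ij}=w_{ij}\operatorname{sgn}(u_i-u_j)$ wherever $u_i\ne u_j$. Second,

$$y\in\partial J(u)\iff y\in\mathcal Y\ \text{ and }\ \langle u,x-y\rangle\le0\ \text{ for all }x\in\mathcal Y.\tag{2.1}$$

The map $U_\lambda(f)=f-\lambda P(f/\lambda)$ is nonexpansive, and $\|U_\lambda(\omega)\|=\operatorname{dist}(\omega,\lambda\mathcal Y)$. Since $\omega-(U_\lambda(f)-\bar u)\in\lambda\mathcal Y$, we get $R_0(\lambda)\le R(\lambda)$. Since $U_\lambda$ preserves the sum of the entries, $R(\lambda)\ge1$.

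Put $y^0=0$, $y^k=(f^k-u^k)/\mu$, $t_k=k/\mu$, and $e^k=u^k-\bar u$. Then (1.2) reads

$$y^k=P(y^{k-1}+f/\mu)\in\partial J(u^k),\qquad r^k:=f-u^k=\omega-e^k=\mu(y^k-y^{k-1}).\tag{2.2}$$

The next lemma is a form of the classical estimates for proximal point sequences and gradient flows [2, 8].

**Lemma 2.1.** *For $k\ge1$ and $x\in\mathcal Y$,*

$$t_k^2\|r^k\|^2+\|y^k-x\|^2\le\|x\|^2+2t_k\langle f,y^k-x\rangle .\tag{2.3}$$

*If $x\in\partial J(v)$, then*

$$\|r^k\|^2\le\|f-v\|^2+\|x\|^2/t_k^2 .\tag{2.4}$$

*Proof.* Monotonicity of $\partial J$ gives $\langle r^j-r^{j+1},r^{j+1}\rangle\ge0$, so $\|r^j\|$ is nonincreasing. By (2.1),

$$\tfrac2\mu\langle f,y^j-x\rangle\ge\tfrac2\mu\langle r^j,y^j-x\rangle=\|y^j-x\|^2-\|y^{j-1}-x\|^2+\mu^{-2}\|r^j\|^2 .$$

The case $x=y^{j-1}$ gives $\langle f,y^j-y^{j-1}\rangle\ge\|r^j\|^2/\mu$. Hence $\langle f,y^k-y^j\rangle\ge(t_k-t_j)\|r^k\|^2$ for $j\le k$. Add $2/\mu$ times this inequality to the display and sum over $j=1,\dots,k$. Because $\sum_j[2(t_k-t_j)/\mu+\mu^{-2}]=t_k^2$, we obtain (2.3).

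If $x\in\partial J(v)$, then (2.1) gives

$$2t_k\langle f,y^k-x\rangle\le2t_k\langle f-v,y^k-x\rangle\le t_k^2\|f-v\|^2+\|y^k-x\|^2,$$

and (2.4) follows. ∎

## 3. Images on which all later iterates fail

### 3.1. Formulation

**Theorem 3.1.** *For every sufficiently large integer $K$, there are a rectangular grid with $n$ pixels and nonnegative edge weights, an image $\bar u$, and $\lambda>0$ with the following properties.*

1. *$R_*(\lambda)\le Cn/K^4$.*
2. *With probability at least $1-C/K$, we have $\|u^k-\bar u\|^2\ge cn/K^2$ simultaneously for all $\mu>0$ and $k\ge1$ such that $k\ge2$ or $\mu\ge2\lambda$.*

*The grid can be chosen in either of two ways:*

- (W) *with general weights and $K^2\asymp n^{1/3}(\log n)^{-1/6}$;*
- (U) *with weights in $\{0,1\}$ and $K^2\asymp n^{1/4}(\log n)^{-1/8}$.*

We normalize $\lambda=1$. Set

$$N=K^4,\qquad b=40\sqrt{\log K},\qquad \delta=\mathbb E\,\omega_i^+=1/\sqrt{2\pi},$$

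where $s^\pm=\max\{\pm s,0\}$. Choose a vertical weight $w$, a horizontal weight $a$, and gate weights $\kappa_1,\dots,\kappa_N$ as follows.

- In case (W), let $w=2b$, $a=2bK^2$, and $\kappa_i=w-\delta$.
- In case (U), let $w=a=\delta N/\lfloor\delta K^2/(2b)\rfloor$. Take $\kappa_i\in\{0,w\}$ so that exactly $\lfloor j\delta/w+1/2\rfloor$ of $\kappa_1,\dots,\kappa_j$ vanish, for each $j$. Dividing all weights by $w$ and taking $\lambda=w$ gives the form stated in the theorem.

In both cases $w\ge2b$, $a\ge2bK^2$, and

$$\sum_{i=1}^N\kappa_i=N(w-\delta),\qquad\Big|\sum_{i=1}^j\big(\kappa_i-(w-\delta)\big)\Big|\le\frac a2\quad(j\le N).\tag{3.1}$$

Put $B=\lceil Kw\rceil$, $D=KB$, and $\Lambda=K^2D$.

*The grid.* A *panel* has $N$ columns. Each row is either *solid*, with horizontal weights $a$, or *loose*, with horizontal weights $0$. From top to bottom, the panel consists of $B+2$ *blocks*: a block of $D$ solid rows, then $B$ *bands*, then another block of $D$ solid rows. Each band consists of

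- an upper cap of $K$ solid rows;
- $2K-1$ alternately loose and solid rows, the first and last being loose;
- a lower cap of $K$ solid rows.

Vertical edges are oriented downward, and those inside a block have weight $w$. The $N$ edges between consecutive blocks form a *gate* and have weights $\kappa_1,\dots,\kappa_N$. A vertical edge touching a loose pixel is *soft*. Each band has $2K$ layers of soft edges, and the panel has $ND$ loose pixels.

The grid is a stack of two panels, with zero weights on the edges between them. Thus (1.1) and (1.2) act on the panels separately. We have

$$10ND\le n\le12ND,\qquad n\asymp K^6w,\tag{3.2}$$

which gives the stated relations between $K$ and $n$. For large $K$, we have $n\le K^9$ and all weights are at most $K^3$.

*The image.* On a panel, let $h$ be constant on each block and drop by $10\sqrt n$ across each gate. Let $g$ vanish outside the bands. In each band, let $g$ equal $1/K$ on the upper cap, drop by $K^{-2}$ across every soft edge, and equal $-1/K$ on the lower cap. Then

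$$2\Lambda\le\|g\|^2\le4\Lambda.\tag{3.3}$$

We set

$$\bar u=h+\alpha g,\qquad\alpha=\tfrac1{20}\ \text{ on the first panel},\qquad\alpha=8\ \text{ on the second}.$$

### 3.2. Motivation

This subsection is informal and is not used in the proofs. Consider a loose pixel whose two vertical neighbors differ by a small amount $x$. Its two edges cost $wx$ wherever it lies between these neighbors. The pixel therefore follows the sign of its noise to one end of the interval. This lowers the objective by about $\delta x$ on average, while adding only $O(x^2)$ to the squared error.

In (1.1), a small jump across a loose row thus has effective price $w-\delta$. The gates have the same average price. The forces on each cap cancel, and ROF reproduces the ramps $\alpha g$ almost without bias.

Bregman iteration destroys this balance. Early on, the ramps are absent from the iterate. Later, the Bregman distance no longer charges for their jumps, but the gain $\delta$ remains and stretches them. The two values of $\alpha$ ensure that the second panel is already stretched before the first has appeared.

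### 3.3. Four flows

We work on one panel. Each flow is zero wherever it is not specified.

*The base flow $\phi$.* It equals $\kappa_i$ on gate edges and $w-\delta$ on vertical edges inside bands. In the top block it equals $j(w-\delta)/D$ below row $j$, for $j<D$, and in the bottom block it decreases symmetrically. In the two rows next to each gate, we add the horizontal flows that cancel the deviations $\kappa_i-(w-\delta)$ in the divergence. By (3.1), these exist and have size at most $a/2$.

Then $q=\operatorname{div}\phi$ equals $\pm(w-\delta)/D$ on the two end blocks and vanishes on the bands. Since $D\ge K^2w$,

$$\|q\|^2\le2Nw^2/D\le2D.\tag{3.4}$$

*The ramp flow $\zeta$.* On a vertical edge inside a band, $\zeta$ is the sum of $g$ over the pixels above that edge in the same column and band. Thus $\operatorname{div}\zeta=g$ and $0\le\zeta\le2$.

*The saturating flow $\chi$.* It equals $\delta$ on soft edges. It equals $j\delta/K$ below row $j$ of each upper cap and decreases symmetrically in each lower cap. Its divergence is $\pm\delta/K$ on the caps and zero elsewhere, so

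$$\|\operatorname{div}\chi\|^2=2\delta^2\Lambda\le\Lambda/3,\qquad\langle q,\operatorname{div}\chi\rangle=0.\tag{3.5}$$

*The noise flow $\xi$.* For each loose pixel $i$, put $\delta-\omega_i^+$ on the vertical edge entering $i$ and $\delta-\omega_i^-$ on the vertical edge leaving it. The divergence at $i$ is then $\omega_i$.

At a solid pixel $j$, let $d_j$ be $\omega_j$ minus the divergence of these vertical flows. Within a row, the $d_j$ are independent and centered, with variance at most $2$. They are $\sqrt3$-Lipschitz functions of disjoint sets of noise variables. Let $\eta$ equal the row average of $d$ on each solid row and zero on loose rows. On the horizontal edges of solid rows, let $\xi$ be the partial sums of $d-\eta$. A panel has at most $6D$ rows, so

$$\omega=\operatorname{div}\xi+\eta,\qquad\mathbb E\|\eta\|^2\le12D.\tag{3.6}$$

Let $\mathcal A$ be the event that

$$-b\le\xi\le\delta\ \text{ on soft edges},\qquad|\xi|\le a/2\ \text{ on horizontal edges}.\tag{3.7}$$

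It occurs if all $|\omega_i|\le b$ and all partial row sums of $d$ are at most $bK^2/2$ in absolute value. By Gaussian concentration, each partial sum violates this with probability at most $2e^{-b^2/24}$. Therefore $\mathbb P(\mathcal A^c)\le3ne^{-b^2/24}\le3K^{-57}$.

Let $\mathcal G$ be the event that $\mathcal A$ occurs and

$$\|\eta\|^2\le KD,\qquad\|\omega\|^2\le4n,\qquad\sum_{i\text{ loose}}|\omega_i|\ge\frac{ND}2,\qquad|\langle\omega,g\rangle|\le\frac\Lambda K.\tag{3.8}$$

Markov's inequality for the first condition and Chebyshev's inequality for the others give $\mathbb P(\mathcal G)\ge1-C/K$.

Finally, define $v$ by $v_i=\bar u_i+\alpha K^{-2}\operatorname{sgn}\omega_i$ on loose pixels and $v_i=\bar u_i$ elsewhere. Almost surely,

$$\|v-\bar u\|^2=\alpha^2D.\tag{3.9}$$

Among edges of positive weight, $v$ has nonzero differences only on gate edges, on the edge leaving a loose pixel with $\omega_i>0$, and on the edge entering a loose pixel with $\omega_i<0$. It decreases along all of these edges.

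### 3.4. Error estimates

We treat the single solve, the early iterates, and the late iterates in turn.

**Lemma 3.2.** *On each panel, $R_*(1)\le CD$.*

*Proof.* On $\mathcal A$, the flow $\phi+\xi$ is feasible. It saturates the gates. It equals $w-\omega_i^+$ on the edge entering a loose pixel $i$ and $w-\omega_i^-$ on the edge leaving it. Hence it saturates every edge along which $v$ decreases, and $q+\operatorname{div}\xi\in\partial J(v)$.

Equivalently, $v=U_1(v+q+\operatorname{div}\xi)$. Nonexpansiveness and (3.6) give $\|U_1(f)-v\|\le\|\bar u-v-q+\eta\|$, and so

$$\|U_1(f)-\bar u\|\le2\alpha\sqrt D+\sqrt{2D}+\|\eta\|.$$

The flow $2\xi$ is also feasible on $\mathcal A$, so $\|U_{1/2}(\omega)\|\le\|\eta\|$.

Off $\mathcal A$, we use $\|U_1(f)-\bar u\|\le\|\omega\|+4K^3\sqrt n$ and $\|U_{1/2}(\omega)\|\le\|\omega\|$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes at most $CnK^6\,\mathbb P(\mathcal A^c)^{1/2}\le C$ to the risks. Now apply (3.6). ∎

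**Lemma 3.3.** *On the first panel and on the event $\mathcal G$, every iterate with $t_k\le1/2$ satisfies $\|e^k\|^2\ge\Lambda/800$.*

*Proof.* Let $0\le s\le1/2$ and $0\le s'\le1$. The flow $\phi+s\xi+s'\alpha\zeta$ is feasible by (3.7), because $\delta/2+2\alpha\le\delta$. It saturates the gates. Hence

$$q+s\operatorname{div}\xi+s'\alpha g\in\partial J(h).\tag{3.10}$$

In particular, $x^j=q+t_j(\operatorname{div}\xi+\alpha g)$ belongs to $\partial J(h)$ for $0\le j\le k$. We have $x^{j-1}+(f-\eta)/\mu=x^j+h/\mu$, so (2.1) gives

$$x^j=P\big(x^{j-1}+(f-\eta)/\mu\big).$$

Compare this recursion with (2.2). Since $P$ is nonexpansive,

$$\|y^k-x^k\|\le\|q\|+t_k\|\eta\|\le\sqrt{KD}=\sqrt{\Lambda/K}.$$

By (3.10), $x^k+\alpha g/2$ also belongs to $\partial J(h)$. Monotonicity of $\partial J$, together with $u^k-h=\alpha g+e^k$, gives

$$\tfrac12\langle\alpha g,\alpha g+e^k\rangle\le\langle y^k-x^k,\alpha g+e^k\rangle\le\sqrt{\Lambda/K}\,\|\alpha g+e^k\|.$$

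If $\|e^k\|\le\alpha\|g\|/2$, this implies $\alpha\|g\|\le6\sqrt{\Lambda/K}$, which contradicts (3.3) for large $K$. Therefore $\|e^k\|^2\ge\alpha^2\|g\|^2/4\ge\Lambda/800$. ∎

**Lemma 3.4.** *On the second panel and on the event $\mathcal G$, every iterate with $t_{k-1}\ge1/4$ satisfies $\|e^k\|^2\ge\Lambda/1028$.*

*Proof.* The flow $\phi+\chi$ is feasible and saturates all gates and all soft edges. Thus $q+\operatorname{div}\chi\in\partial J(v)$. By (3.8) and (3.9),

$$\|f-v\|^2=\|\omega\|^2-2\alpha K^{-2}\sum_{i\text{ loose}}|\omega_i|+\alpha^2D\le\|\omega\|^2-\alpha\Lambda+\alpha^2D.$$

For $j\in\{k-1,k\}$, inequalities (2.4), (3.4), and (3.5) yield

$$\|\omega-e^j\|^2\le\|\omega\|^2-8\Lambda+64D+16\Big(2D+\frac\Lambda3\Big)\le\|\omega\|^2-2\Lambda.\tag{3.11}$$

Consequently,

$$\langle\omega,e^j\rangle\ge\Lambda+\tfrac12\|e^j\|^2,\qquad\|e^j\|\le2\|\omega\|\le4\sqrt n.\tag{3.12}$$

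Along every gate edge, $u^j$ therefore drops by at least $10\sqrt n-16/K-8\sqrt n>0$. The flows representing $y^{k-1}$ and $y^k$ both saturate all gates. Hence $y^{k-1}$ and $y^k$ have equal sums over each block, and $\langle r^k,h\rangle=0$.

By (2.1), $\langle r^k,u^{k-1}\rangle=\mu\langle y^k-y^{k-1},u^{k-1}\rangle\le0$. Removing the contribution of $h$ leaves

$$\langle\omega-e^k,\,8g+e^{k-1}\rangle\le0.$$

With (3.3), (3.8), and (3.12), this gives

$$\|e^k\|\big(16\sqrt\Lambda+\|e^{k-1}\|\big)\ge8\langle\omega,g\rangle+\langle\omega,e^{k-1}\rangle\ge\tfrac12\big(\Lambda+\|e^{k-1}\|^2\big).$$

The factor multiplying $\|e^k\|$ is at most $\sqrt{257}\,(\Lambda+\|e^{k-1}\|^2)^{1/2}$. The claim follows. ∎

*Proof of Theorem 3.1.* By (3.2), $D\asymp n/K^4$ and $\Lambda\asymp n/K^2$. Part 1 is Lemma 3.2.

For part 2, suppose that $\mathcal G$ holds on both panels. This event does not depend on $\mu$ or $k$. If $t_k\le1/2$, which includes the case $k=1$ with $\mu\ge2$, apply Lemma 3.3. Otherwise $k\ge2$, so $t_{k-1}\ge t_k/2>1/4$ and Lemma 3.4 applies. ∎

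## 4. A matching upper bound

In this section the graph and the image are arbitrary. Fix $\lambda>0$ and write

$$\hat u=U_\lambda(f),\qquad\hat e=\hat u-\bar u,\qquad R=R(\lambda),\qquad R_*=R_*(\lambda).$$

**Theorem 4.1.** *For every $k\ge1$, the $k$th iterate with $\mu=3k\lambda$ satisfies*

$$\mathbb E\|u^k-\bar u\|^2\le130R+16\min\Big\{\sqrt{nR},\ 56R\,(nR_*\log2n)^{1/4}\Big\}.\tag{4.1}$$

*In particular, this risk is at most $C\sqrt n\,R$ and at most $Cn^{1/3}(\log2n)^{1/6}R_*$.*

The proof passes through the degrees of freedom $\mathrm{df}=\mathbb E\langle\omega,\hat e\rangle$ of the ROF solution [16, 17]. The first lemma is an auxiliary reduction that uses only convexity, in the spirit of the basic inequalities of [13]. The exponent $1/3$ comes from the other two lemmas, which use the level-set structure of $J$.

**Lemma 4.2.** *If $\mu=3k\lambda$, then $\mathbb E\|e^k\|^2\le130R+16\,\mathrm{df}$.*

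*Proof.* Rescale the weights so that $\mu=k$, $t_k=1$, and $\lambda=1/3$. Write $e=e^k$, $y=y^k=\omega+z$, and $\hat y=3(\omega-\hat e)\in\partial J(\hat u)$.

By (2.2), $y$ is a $1$-Lipschitz function of $\omega$. For an independent copy $(\omega',y')$,

$$2\,\mathbb E\langle\omega,y\rangle=\mathbb E\langle\omega-\omega',y-y'\rangle\le2\,\mathbb E\|\omega\|^2.$$

Thus $\mathbb E\langle\omega,z\rangle\le0$.

The point $x=\frac13\hat y+\frac23\mathbb E\hat y=\omega-\hat e-2\mathbb E\hat e$ lies in $\mathcal Y$, and $\mathbb Ex=\mathbb E\hat y$. For this $x$, (2.3) becomes

$$\|e\|^2+\|z\|^2+2\langle z,\hat e+2\mathbb E\hat e\rangle\le2\langle\omega,e\rangle+2\langle\bar u,y-x\rangle+2\langle\omega,z\rangle.\tag{4.2}$$

Applying (2.1) at $u^k$ and at $\hat u$ gives

$$\langle e,\hat y-y\rangle\le\langle\bar u,y-\hat y\rangle\le\langle\hat e,\hat y-y\rangle,\qquad\text{where }\ \hat y-y=2\omega-3\hat e-z.$$

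It follows that $2\langle\omega,e\rangle\le\langle e,3\hat e+z\rangle+\langle\hat e,\hat y-y\rangle$ and $\mathbb E\langle\bar u,y-x\rangle\le\mathbb E\langle\hat e,\hat y-y\rangle$. Put $X^2=\mathbb E\|e\|^2$ and $Z^2=\mathbb E\|z\|^2$. Taking expectations in (4.2), we obtain

$$\begin{aligned}X^2+Z^2&\le6\,\mathrm{df}-9R+\mathbb E\big[3\langle e,\hat e\rangle+\langle z,e-5\hat e-4\mathbb E\hat e\rangle\big]\\&\le6\,\mathrm{df}-9R+3X\sqrt R+Z\big(X+9\sqrt R\big).\end{aligned}$$

The last term is at most $Z^2+(X+9\sqrt R)^2/4$. Hence $X^2\le8\,\mathrm{df}+10X\sqrt R+15R$. To finish, use $10X\sqrt R\le X^2/2+50R$. ∎

The next lemma says that an image with small ROF risk has few well-populated gray levels.

**Lemma 4.3.** *Let $\tau>0$. Let $I_1,\dots,I_\ell$ be closed intervals at mutual distance at least $\tau$, each containing $\bar u_i$ for at least $\tau^{-2}$ indices $i$. Then $\ell\le7R$.*

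*Proof.* The map $U_\lambda$ is piecewise affine, nonexpansive, and the gradient of a convex function. For almost every $f$, its Jacobian $\Pi$ is therefore symmetric with $0\preceq\Pi\preceq I$.

Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz, applied entrywise. For small $|\varepsilon|$, the vectors $\hat u$ and $\hat u+\varepsilon\psi(\hat u)$ have the same edge signs, and thus the same subdifferential. Hence $U_\lambda(f+\varepsilon\psi(\hat u))=\hat u+\varepsilon\psi(\hat u)$, which shows that $\Pi\psi(\hat u)=\psi(\hat u)$. Consequently,

$$\langle\psi(\bar u),(I-\Pi)\psi(\bar u)\rangle\le\|\psi(\bar u)-\psi(\hat u)\|^2.\tag{4.3}$$

Take $\psi_j(s)=(1-2\operatorname{dist}(s,I_j)/\tau)^+$. The sets $\{\psi_j>0\}$ are disjoint, so

$$\sum_j|\psi_j(s)-\psi_j(s')|^2\le4\tau^{-2}|s-s'|^2.$$

The vectors $z_j=\psi_j(\bar u)/\|\psi_j(\bar u)\|$ are orthonormal, and $\|\psi_j(\bar u)\|^2\ge\tau^{-2}$. Thus (4.3) gives $\sum_j\langle z_j,(I-\Pi)z_j\rangle\le4\|\hat e\|^2$. Gaussian integration by parts [16] now yields

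$$\ell-4R\le\sum_j\mathbb E\langle z_j,\Pi z_j\rangle=\sum_j\mathbb E\big[\langle\omega,z_j\rangle\langle\hat e,z_j\rangle\big]\le\sqrt{\ell R}.$$

This forces $\ell\le7R$. ∎

**Lemma 4.4.** $\mathrm{df}\le56R\,(nR_*\log2n)^{1/4}$.

*Proof.* We first bound the noise on a level set $S_s=\{i:\hat u_i>s\}$. The flow representing $(f-\hat u)/\lambda$ saturates every edge across the boundary of $S_s$, in the outward direction. Hence

$$\langle\omega-\hat e,\mathbf 1_{S_s}\rangle=\lambda J(\mathbf 1_{S_s}).$$

With $e_0=U_{\lambda/2}(\omega)$, we have $\omega-e_0\in\frac\lambda2\mathcal Y$, so $\langle\omega-e_0,\mathbf 1_{S_s}\rangle\le\frac\lambda2J(\mathbf 1_{S_s})$. Together these give $\langle\omega,\mathbf 1_{S_s}\rangle\le\langle2e_0-\hat e,\mathbf 1_{S_s}\rangle$. Therefore

$$\mathbb E\langle\omega,\mathbf 1_{S_s}\rangle\le\gamma:=3\sqrt{nR_*}\qquad\text{for every }s.\tag{4.4}$$

Set $L=\sqrt{2\log2n}\ge1$, $\tau=\sqrt{L/\gamma}\le1$, and $m=\lceil\tau^{-2}\rceil$. While at least $m$ vertices remain, repeat the following two steps.

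1. Remove the $m$ remaining vertices with the lowest values of $\bar u$. Let $I_j$ be the smallest interval containing these values, and let $\beta_j$ be its right endpoint.
2. *Discard* all remaining vertices with $\bar u_i\le\beta_j+\tau$.

By Lemma 4.3, there are $\ell\le7R$ rounds. Since $R\ge1$, at most $(\ell+1)m\le16R/\tau^2$ vertices are not discarded.

Let $T=\bigcup_j[\beta_j-\tau,\beta_j+2\tau]$, whose measure is at most $21R\tau$. Define $\Psi(s)=|T\cap(-\infty,s)|$ and $\Phi(s)=s-\Psi(s)$. Put $\Delta_i=\Phi(\hat u_i)-\Phi(\bar u_i)$. The set $T$ is deterministic, so

$$\mathrm{df}=\int_T\mathbb E\langle\omega,\mathbf 1_{S_s}\rangle\,ds+\sum_i\mathbb E[\omega_i\Delta_i].$$

By (4.4), the integral is at most $21R\tau\gamma$. Since $|\Delta_i|\le|\hat e_i|$, the Cauchy–Schwarz inequality shows that the vertices not discarded contribute at most $4R/\tau$ to the sum.

If $i$ is discarded, then $\Phi$ is constant on $[\bar u_i-\tau,\bar u_i+\tau]$, so also $|\Delta_i|\le\hat e_i^2/\tau$. Hence

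$$|\omega_i\Delta_i|\le L\hat e_i^2/\tau+(|\omega_i|-L)^+|\hat e_i|.$$

We have $\mathbb E[((|\omega_i|-L)^+)^2]\le2e^{-L^2/2}=1/n$. The discarded vertices therefore contribute at most $LR/\tau+\sqrt R$. Altogether,

$$\mathrm{df}\le R\,(21\gamma\tau+6L/\tau)=27R\sqrt{\gamma L}\le56R\,(nR_*\log2n)^{1/4}.\qquad∎$$

*Proof of Theorem 4.1.* Combine Lemmas 4.2 and 4.4 with the Cauchy–Schwarz bound $\mathrm{df}\le\sqrt{nR}$ to obtain (4.1). The bound $C\sqrt n\,R$ follows from $R\ge1$. Finally, the minimum in (4.1) is at most

$$\big(\sqrt{nR_*}\big)^{1/3}\Big(56R_*^{5/4}(n\log2n)^{1/4}\Big)^{2/3}=56^{2/3}\,n^{1/3}(\log2n)^{1/6}R_*.\qquad∎$$

The grids of Theorem 3.1 for consecutive $K$ have comparable sizes. Thus Theorem 3.1 in case (W) and Theorem 4.1 prove (1.4).

## 5. Extensions

### 5.1. Varying parameters

Section 3.3 of [21] proposes using a different parameter $\mu_j$ at each step. In our notation, that scheme is

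$$y^j=P(y^{j-1}+f/\mu_j),\qquad u^j=f-\mu_j(y^j-y^{j-1}),\qquad t_k=\sum_{j\le k}1/\mu_j.$$

Some restriction on the schedule is needed for a lower bound, because a dominant last step is essentially a single ROF solve.

**Theorem 5.1.** *Fix $\theta\ge2$. With constants and the threshold for $K$ depending on $\theta$, Theorem 3.1 remains true when part 2 ranges over all positive sequences $\{\mu_j\}$ and all $k\ge2$ with $t_k\le\theta t_{k-1}$.*

*Proof.* Lemma 2.1 holds with $\mu_j$ in place of $\mu$, because $\sum_j[2(t_k-t_j)/\mu_j+\mu_j^{-2}]=t_k^2$. The proof of Lemma 3.3 is unchanged.

On the second panel take $\alpha=2\theta^2$, which alters only the constant in Lemma 3.2. If $t_k>1/2$, then $t_{k-1}>1/(2\theta)$. For large $K$, (3.11) becomes

$$\|\omega-e^j\|^2\le\|\omega\|^2-2\theta^2\Lambda+4\theta^4D+4\theta^2(2D+\Lambda/3)\le\|\omega\|^2-2\Lambda.$$

The rest of the proof of Lemma 3.4, with $\alpha g$ in place of $8g$, gives $\|e^k\|^2\ge\Lambda/(16\alpha^2+4)$. ∎

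For example, $\theta=3$ covers the schedule that halves $\mu$ at every step.

### 5.2. Two-step debiasing

Brinkmann et al. [4] debias an ROF solution with subgradient $y^1$ by computing

$$\tilde u=\arg\min\{\|u-f\|:\ y^1\in\partial J(u)\}.$$

**Corollary 5.2.** *On the event of Theorem 3.1, $\|\tilde u-\bar u\|^2\ge cn/K^2$ for every choice of the ROF parameter $\mu_1$.*

*Proof.* By (2.1), $\tilde u$ is the projection of $f$ onto the normal cone of $\mathcal Y$ at $y^1$. Hence $f-\tilde u$ lies in the tangent cone and is orthogonal to $\tilde u$. Since $\mathcal Y$ is a polytope, $y^1+(f-\tilde u)/\mu_2\in\partial J(\tilde u)$ for all sufficiently large $\mu_2\ge\mu_1$. For such $\mu_2$ we have $u^2=\tilde u$ and $t_2\le2t_1$. Apply Theorem 5.1 with $\theta=2$, for which the image and the event are those of Theorem 3.1. ∎

## 6. Conclusion

The noise results in [21] cannot be improved to a general guarantee that Bregman iteration matches the best single solve. For anisotropic total variation on weighted graphs, the worst-case loss relative to $R_*$ is $n^{1/3}$, up to a factor $(\log n)^{\pm1/6}$. A polynomial loss already occurs on a pixel grid with some edges deleted. In these examples, the contrast that ROF removes offsets contrast that the noise creates, so restoring it increases the error.

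Two questions remain open. We do not know whether $R_*$ can be replaced by $R$ in the upper bound of (1.4). We also do not know whether a polynomial loss can occur on the full uniformly weighted grid, for either anisotropic or isotropic total variation.

## References

[1] A. Ali, J. Z. Kolter, and R. J. Tibshirani, *A continuous-time view of early stopping for least squares regression*, Proc. AISTATS, PMLR 89, 2019, pp. 1370–1378.

[2] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, Basel, 2005.

[3] M. Benning and M. Burger, *Modern regularization methods for inverse problems*, Acta Numer., 27 (2018); arXiv:1801.09922.

[4] E.-M. Brinkmann, M. Burger, J. Rasch, and C. Sutour, *Bias reduction in variational regularization*, J. Math. Imaging Vision, 59 (2017); arXiv:1606.05113.

[5] M. Burger, E. Resmerita, and L. He, *Error estimation for Bregman iterations and inverse scale space methods in image restoration*, Computing, 81 (2007), pp. 109–135.

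[6] E. Chzhen, M. Hebiri, and J. Salmon, *On Lasso refitting strategies*, Bernoulli, 25 (2019); arXiv:1707.05232.

[7] G. Gilboa and S. Osher, *Nonlocal operators with applications to image processing*, Multiscale Model. Simul., 7 (2008), pp. 1005–1028.

[8] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[9] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, Proc. COLT, 2016; arXiv:1603.09388.

[10] J. Lederer, *Trust, but verify: Benefits and pitfalls of least-squares refitting in high dimensions*, preprint, 2013.

[11] S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, *An iterative regularization method for total variation-based image restoration*, Multiscale Model. Simul., 4 (2005), pp. 460–489.

[12] S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, *Sparse recovery via differential inclusions*, Appl. Comput. Harmon. Anal., 41 (2016); arXiv:1406.7728.

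[13] S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani, *Basic inequalities for first-order optimization with applications to statistical risk analysis*, arXiv:2512.24999.

[14] L. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[15] B. Sprung and T. Hohage, *Higher order convergence rates for Bregman iterated variational regularization of inverse problems*, Numer. Math., 141 (2019); arXiv:1710.09244.

[16] C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981), pp. 1135–1151.

[17] R. J. Tibshirani and J. Taylor, *Degrees of freedom in lasso problems*, Ann. Statist., 40 (2012), pp. 1198–1232.

[18] T. Wegel, G. Kur, and P. Rebeschini, *Sharp risk bounds for early-stopping in Gaussian linear regression*, arXiv:2503.03426.

[19] T. Wolf, D. Driggs, K. Papafitsoros, E. Resmerita, and C.-B. Schönlieb, *Nested Bregman iterations for decomposition problems*, arXiv:2409.01097.

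[20] J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu, *Risk comparisons in linear regression: Implicit regularization dominates explicit regularization*, arXiv:2509.17251.

[21] W. Yin, S. Osher, D. Goldfarb, and J. Darbon, *Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing*, SIAM J. Imaging Sci., 1 (2008), pp. 143–168.
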